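# One determinant in place of many ranks

Claude

*Autonomous unpublished manuscript*

### Harmless and serious critical points of DAEs of any index

**Abstract.** To each regular point of a square linear differential-algebraic equation $Ex'+Fx=q$ in $\mathbb R^m$ we attach a nonzero number $\Delta$. For constant coefficients it is the leading coefficient of $\det(\lambda E+F)$, and for smooth ones it is the determinant of the last matrix of the tractability sequence. For $C^\infty$ coefficients we prove that a critical point is harmless if and only if it is a limit of regular points and $\Delta$ stays away from zero near it. Sufficiency requires only $C^m$ coefficients. No hypothesis is made on the behavior of ranks, index or projectors near the point.

The proof compares the singular values of the derivative array with powers of $|\Delta|$, uniformly over all rank patterns. This also gives a priori bounds. For a solvable $C^\infty$ DAE of index $\mu\ge1$ on a compact interval, the distance of a solution from the flow-subspace is controlled by $|\Delta|^{-\mu}$, and the flow grows at most by a factor $\exp(C/\min|\Delta|)$. Both exponents are optimal. For $C^\infty$ nonlinear DAEs, the same determinant decides at each limit of regular jets whether the perturbed equation can locally be resolved into an explicit ODE.

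**Keywords:** Differential-Algebraic Equation, Higher Index, Almost Regularity, Harmless Critical Points, Singularities, Derivative Array, Dieudonné Determinant

**AMS Subject Classification:** 34A09, 34A12, 34A30, 15A15

## 1 Introduction

> *Many ranks may change at a critical point. One number tells whether this matters.*

*Which rank drops do harm?* This question emerges from the comparison of DAE frameworks by Estévez Schwarz, Lamour and März [9]. They consider

$$Lx:=Ex'+Fx=q,\qquad E,F:\mathcal I\to\mathbb R^{m\times m},\tag{1.1}$$

and show that thirteen definitions of regularity agree. A fourteenth is added in [10]. Each amounts to the constancy of the canonical characteristic values $r,\theta_0,\theta_1,\dots$. All frameworks therefore break down at the same *critical* points.

Some critical points are *harmless*: the DAE remains solvable across them. At others, solutions blow up, merge or fail to exist. Changes of $r$ or of the $\theta_i$ occur in both cases, and the dynamical degree of freedom $d$ can be the same on both sides of a serious singularity [9, Section 7]. So the characteristic values locate the critical points but do not tell the two kinds apart.

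For an implicit ODE the matter is settled by $\det E$. We show that DAEs of every index have a scalar $\Delta$ with the same role. It is defined at the regular points, and Table 1 shows where it can be found.

| Framework | The determinant $\Delta$ |
|---|---|
| Constant coefficients | leading coefficient of $\det(\lambda E+F)$ |
| Basic reduction | formula (3.1) |
| Standard canonical form, reached by $U,K$ | $1/(\det U\det K)$ |
| Tractability | $\det G_\mu$ |
| Derivative arrays | formula (4.10) |

*Table 1: One number in five frameworks.*

For $C^\infty$ coefficients, and for a critical point $t_*$ in the closure of the set $\mathcal I_{reg}$ of regular points, we prove

$$t_*\ \text{is harmless}\quad\Longleftrightarrow\quad\liminf_{t\to t_*,\ t\in\mathcal I_{reg}}|\Delta(t)|>0 .$$

Points outside this closure are never harmless. The implication "$\Leftarrow$" holds for $C^m$ coefficients, the standing smoothness of [9]. Critical points may accumulate, the index may jump infinitely often, and the projectors need not have limits. Even the constancy of $d$ is a conclusion. Theorems 5.2 and 5.4 make the criterion quantitative, and Theorem 7.2 extends it, locally in the jet space, to $C^\infty$ nonlinear DAEs.

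The closest earlier results are of three types.

- **Projector based analysis.** Here a critical point is recognized as harmless when the projector functions extend suitably across it and the extended $G_\mu$ is nonsingular; see [13, Section 2.9], [14], [18, Chapter 4]. We remove the extension hypotheses, which can fail at harmless points (Example 6.2). The system Jacobian of Pryce [16] provides another sufficient test, which depends on the sparsity pattern.
- **Derivative arrays.** Campbell [4] characterized solvability by three rank conditions on the derivative array; see also [3, 12], and [5] for nonlinear DAEs. These conditions must be checked at the critical points too. Our criterion uses regular points only, and it bounds the relevant singular values from below.
- **Analytic and algebraic theory.** Analytic coefficients allow elimination across rank drops; see [6] for solvability and [8] for singular points. For such coefficients $\Delta$ is the leading coefficient of the determinant of Sato and Kashiwara [19], and the qualitative criterion is essentially contained in their theory. Carpentier, De Sole and Kac [7, Theorem 4.16] give a corresponding invertibility criterion over integrally closed differential domains. For algebraic descriptions of $d$ and of the index see [11, 15, 20]. These theories do not cover our setting, because $C^\infty$ has zero divisors and $C^m$ is not closed under differentiation.

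Our starting point is the fact, proved in [9, Section 6.2], that two different derivative arrays $\mathcal E_{[l]}$ and $\mathcal D_{[l]}$ of a regular DAE have equal ranks. They are the values at $s=0$ and $s=-1$ of one matrix polynomial $\mathcal H_l(s)$. Its largest nonvanishing minors factor as polynomials in $s$. This factorization gives estimates in which no basis or projector occurs.

This paper is organized as follows. Section 2 fixes the terms, and Section 3 introduces $\Delta$. Section 4 contains the central estimates and Section 5 the main theorem. Examples follow in Section 6 and nonlinear DAEs in Section 7. Three auxiliary lemmas are placed in the appendix.

## 2 Arrangements and known facts

Unless stated otherwise, $E$ and $F$ are of class $C^m$ on an interval $\mathcal I$, and topological terms are relative to $\mathcal I$. We write $|\cdot|$ for the Euclidean and the spectral norm. Empty products and determinants equal 1.

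The *volume* $\operatorname{vol}H$ of a matrix is the product of its nonzero singular values. Its square is the sum of the squares of all minors of order $\operatorname{rank}H$.

**Regularity.** We use the basic reduction of [17] as presented in [9, Section 4.1]. Let $\{E,F\}$ be of class $C^k$, $k\ge1$, with constant $\operatorname{rank}E=r<m$ and $\operatorname{rank}[E\ F]=m$. Choose $C^k$ bases $Y,Z,T$ of $\operatorname{im}E$, $(\operatorname{im}E)^\perp$, $\ker Z^*F$, and a $C^k$ right inverse $R$ of $Z^*F$. Then $U=[Y\ Z]^*$ and $K=[T\ R]$ are nonsingular, and

$$UEK=\begin{bmatrix}E_1&*\\0&0\end{bmatrix},\qquad UFK+UEK'=\begin{bmatrix}F_1&*\\0&I_{m-r}\end{bmatrix}.\tag{2.1}$$

The reduced pair $\{E_1,F_1\}$ has size $r$ and class $C^{k-1}$.

The DAE is *regular with index* $\mu\ge0$ if this step can be performed $\mu$ times and ends with a pointwise nonsingular, possibly empty, $E_\mu$. The size $d$ of $E_\mu$ is the *degree of freedom*. We put $a=m-d$, so that $\mu\le a\le m$. By (2.1), the $C^1$ solutions of a regular homogeneous DAE form a space of dimension $d$.

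A point is *regular* if the DAE is regular near it, and *critical* otherwise.

**Solvability.** As in [3, 9], the DAE is *solvable* on $\mathcal I$ if three conditions hold for each $q\in C^m$: a $C^1$ solution exists, solutions on subintervals extend to $\mathcal I$, and a solution is determined by its value at any one point. The values at $t$ of the homogeneous solutions form the *flow-subspace* $S_{can}(t)$.

A critical point is *harmless* if the DAE is solvable near it, and *serious* otherwise. The DAE is *almost regular* if $\mathcal I_{reg}$ is dense and all critical points are harmless.

**Derivative arrays.** Put $q_{[l]}=(q,q',\dots,q^{(l)})$. For $l\le m$ the arrays are defined by

$$(Lx)_{[l]}=\mathcal F_{[l]}x+\mathcal E_{[l]}(x')_{[l]}\qquad\text{for smooth }x .$$

A square block matrix is *1-full* if the first block $y_0\in\mathbb R^m$ of every kernel vector $y$ vanishes. The *differentiation index* $\mu^{diff}$ is the least $l\ge0$ for which $\mathcal E_{[l]}$ has constant rank and is pointwise 1-full.

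We shall quote two facts, both for $C^\infty$ coefficients.

**(F1)** If the DAE is solvable on a compact interval, then $\mathcal E_{[m]}$ has constant rank and $[\mathcal E_{[m]}\ \mathcal F_{[m]}]$ has full row rank there [4], [3, Section 2.4].

**(F2)** If the differentiation index exists and $\mathcal E_{[0]},\dots,\mathcal E_{[m]}$ have constant ranks, then the DAE is regular, and these ranks determine its characteristic values [9, Section 6.7].

Fact (F1) is used only for the necessity of our criterion, and (F2) only in Section 7.

## 3 The determinant of a regular DAE

### 3.1 Definition by the basic reduction

**Definition 3.1.** Let $t$ be a regular point with index $\mu$, and let $U_i,K_i$ be the matrix functions used in the successive steps (2.1). The *determinant of the DAE* at $t$ is

$$\Delta(t)=\frac{\det E_\mu(t)}{\prod_{i=0}^{\mu-1}\det U_i(t)\,\det K_i(t)}\neq0 .\tag{3.1}$$

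Its independence of the chosen bases will follow from Proposition 3.2.

### 3.2 Derivative arrays of real order

The Leibniz rule reads

$$(Lx)^{(n)}=\sum_{i=0}^{n+1}A_i(n)\,x^{(n+1-i)},\qquad A_i(n)=\binom ni E^{(i)}+\binom n{i-1}F^{(i-1)},\tag{3.2}$$

with $A_0=E$. Each $A_i$ is a polynomial in $n$ of degree at most $i$. Treating $n$ as a variable is a classical device for series solutions; compare [1].

Fix a point $t$. We call $\mathfrak j=(E^{(i)}(t),F^{(i)}(t))_{i\le m}$ the *jet* of the pair, and we replace all higher derivatives by zero. For $l\ge0$ and $s\in\mathbb R$ put

$$\mathcal H_l(s)=\big[A_{p-p'}(s+p)\big]_{p,p'=0}^{l},\qquad A_i=0\ \text{ for } i<0 .$$

This matrix depends linearly on $\mathfrak j$. For $l\le m$,

$$\mathcal H_l(0)=\mathcal E_{[l]},\qquad \mathcal H_l(-1)=\begin{bmatrix}E&0\\ \mathcal F_{[l-1]}&\mathcal E_{[l-1]}\end{bmatrix}=\mathcal D_{[l]}.\tag{3.3}$$

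To handle all these matrices at once, let $\mathcal S$ be the ring of formal series $\sum_{i\ge0}p_i(n)\tau^i$ with real polynomials $p_i$ and the rule $\tau p(n)=p(n-1)\tau$. For a matrix $\mathsf B=\sum B_i(n)\tau^i$ over $\mathcal S$, set

$$\mathcal H_l(\mathsf B;s)=[B_{p-p'}(s+p)]_{p,p'=0}^l .$$

The map $\mathsf B\mapsto\mathcal H_l(\mathsf B;s)$ is multiplicative and depends only on $\mathsf B$ modulo $\tau^{l+1}$. The *series of the pair* is $\mathsf A=\sum A_i(n)\tau^i$, so that $\mathcal H_l(s)=\mathcal H_l(\mathsf A;s)$.

A square matrix $\mathsf P$ is invertible over $\mathcal S$ exactly if $\det P_0(n)$ is a nonzero constant. Lemma A.1 provides a multiplicative real-valued function $\operatorname{Det}$. It equals $\det P_0$ on such matrices and 1 on diagonal matrices of powers of $\tau$.

We need the effect of a transformation $\tilde E=UEK$, $\tilde F=UFK+UEK'$. For a matrix function $U$ of class $C^k$ let $\hat U=\sum_{i\le k}\binom ni U^{(i)}(t)\tau^i$. Let $\check U$ be the same series with $n$ replaced by $n+1$. Modulo $\tau^{k+1}$, the Leibniz and Pascal rules give

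$$\mathsf A\equiv\hat E+\hat F\tau,\qquad \widehat{UK}\equiv\hat U\hat K,\qquad \check K\equiv\hat K+\widehat{K'}\tau,\qquad \hat K\tau=\tau\check K .$$

Hence, if $E,F,U,K$ are of class $C^k$ with $1\le k\le m$,

$$\tilde{\mathsf A}\equiv\hat U\,\mathsf A\,\check K\pmod{\tau^{k+1}} .\tag{3.4}$$

Only $k-1$ derivatives of $\tilde F$ enter this congruence.

**Proposition 3.2.** *Let a pair of class $C^k$ be regular near $t$ with index $\mu\le k$. Let $\mathsf B$ be any matrix over $\mathcal S$ whose coefficients of $\tau^0,\dots,\tau^k$ are $A_0,\dots,A_k$ from (3.2). Then*

$$\mathsf B=\mathsf P\,\mathsf D\,\mathsf Q,\qquad \mathsf D=\operatorname{diag}(\tau^{k_1},\dots,\tau^{k_m}),\tag{3.5}$$

*with $\mathsf P,\mathsf Q$ invertible over $\mathcal S$, and*

$$\max_ik_i=\mu,\qquad \sum_ik_i=a,\qquad \operatorname{Det}\mathsf B=\det P_0\det Q_0=\Delta(t).$$

*Proof.* It suffices to treat one such $\mathsf B$. Indeed, all $k_i\le k$, so any other one has the form $\mathsf P\mathsf D(I+\tau\mathsf R)\mathsf Q$, and $I+\tau\mathsf R$ is invertible with $\operatorname{Det}$ equal to 1.

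We use induction on $\mu$. For $\mu=0$ the matrix $B_0=E(t)$ is nonsingular, and we take $\mathsf P=\mathsf B$.

For $\mu\ge1$, relations (2.1) and (3.4) allow us to take

$$\mathsf B=\hat U^{-1}\,\mathsf M\,\check K^{-1},\qquad \mathsf M=\begin{bmatrix}\mathsf B^{(1)}&\mathsf X\\0&\tau I_{m-r}\end{bmatrix}.$$

Here $\mathsf B^{(1)}$ agrees modulo $\tau^k$ with the series of the reduced pair, so the induction hypothesis applies to it. Since $\operatorname{Det}\mathsf M=\operatorname{Det}\mathsf B^{(1)}$, formula (3.1) gives $\operatorname{Det}\mathsf B=\Delta(t)$.

It remains to diagonalize $\mathsf M$. The $\tau^0$ coefficient of $[\mathsf B^{(1)}\ \mathsf X]$ is the constant matrix $(Y^*EK)(t)$ of rank $r$. It thus has a right inverse over $\mathbb R[n]$, and this property survives multiplication by invertible matrices.

By induction we may assume $\mathsf B^{(1)}=\operatorname{diag}(I,\mathsf D')$, where $\mathsf D'$ has $\theta$ diagonal entries, all positive powers of $\tau$. Column operations remove the first $r-\theta$ rows of $\mathsf X$. The remaining rows $\mathsf X'$ then have a $\tau^0$ coefficient that is right invertible over the principal ideal domain $\mathbb R[n]$. That coefficient can be completed to a unimodular matrix. Therefore $\mathsf X'=[I_\theta\ 0]\,\mathsf R$ with $\mathsf R$ invertible over $\mathcal S$.

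Multiply the last block column by $\mathsf R^{-1}$ from the right, and the last block row by $\tau\mathsf R\tau^{-1}$ from the left. The latter matrix is $\mathsf R$ with $n$ replaced by $n-1$, so it is invertible over $\mathcal S$. Up to permutations, the result is a direct sum of $r-\theta$ entries $1$, of $m-r-\theta$ entries $\tau$, and of $\theta$ blocks

$$\begin{bmatrix}\tau^{j}&1\\0&\tau\end{bmatrix}\sim\begin{bmatrix}1&0\\0&\tau^{j+1}\end{bmatrix},$$

one for each entry $\tau^j$ of $\mathsf D'$. The largest exponent has grown by 1 and the sum of the exponents by $m-r$, as required. ∎

At a regular point, (3.5) yields

$$\operatorname{corank}\mathcal H_l(s)=\sum_{i}\min\{k_i,l+1\}\qquad\text{for all } l\ge0,\ s\in\mathbb R .\tag{3.6}$$

Thus $\mu$, $d$ and $\Delta=\operatorname{Det}\mathsf A$ depend only on the jet $\mathfrak j$. We call a jet *regular* if it is the jet of some $C^m$ pair at a regular point.

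### 3.3 The same number in other frameworks

**Proposition 3.3.** *At regular points the following assertions hold.*

1. *For constant $E,F$, the number $\Delta$ is the leading coefficient of $\det(\lambda E+F)$.*
2. *An equivalence transformation with $U\in C^m$, $K\in C^{m+1}$ multiplies $\Delta$ by $\det U\det K$. If it leads to a standard canonical form, then $\Delta=1/(\det U\det K)$.*
3. *For $C^\infty$ coefficients and smooth admissible projector functions, $\Delta=\det G_\mu$.*

*Proof.* (1) Use constant bases in (2.1) and take determinants.

(2) The first claim follows from (3.4) and Proposition 3.2. A standard canonical form has the series $\operatorname{diag}(I+\hat\Omega\tau,\ \hat N+\tau I)$ with strictly triangular $N$, and its $\operatorname{Det}$ is 1.

(3) For $\mu=0$ we have $G_0=E$. For $\mu\ge1$ we use the notation of [9, Section 5.4] and the decoupling formula [13, Proposition 2.23] quoted there:

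$$G_\mu^{-1}Lx=D^-(D\Pi_{\mu-1}x)'+G_\mu^{-1}B_\mu x+\sum_{l=0}^{\mu-1}\Big\{Q_lx-(I-\Pi_l)Q_{l+1}D^-(D\Pi_lQ_{l+1}x)'+V_lD\Pi_lx\Big\}.$$

Here $\mathcal N_l:=\ker\Pi_l=\operatorname{im}Q_0\oplus\dots\oplus\operatorname{im}Q_l$ and $\mathcal N_{-1}=\{0\}$. Moreover $Q_iQ_l=0$ for $l<i$, $\operatorname{im}V_l\subseteq\mathcal N_l$, $B_\mu=B_\mu\Pi_{\mu-1}$ and $D^-D=\Pi_0$.

If $x$ takes values in $\mathcal N_j$, the right-hand side is congruent to $Q_jx$, hence to $x$, modulo $\mathcal N_{j-1}$. For arbitrary $x$, its image under $\Pi_{\mu-1}$ is $\Pi_{\mu-1}x'$ plus terms without derivatives of $x$.

Let $K$ consist of smooth bases of $\operatorname{im}Q_0,\dots,\operatorname{im}Q_{\mu-1},\operatorname{im}\Pi_{\mu-1}$. Then $K^{-1}G_\mu^{-1}LK$ is block triangular with diagonal blocks $I,\dots,I,\frac{d}{dt}+\Omega$. Its series has $\operatorname{Det}$ equal to 1. Now apply (2) with $U=K^{-1}G_\mu^{-1}$. ∎

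## 4 Estimates for the array functions

### 4.1 Regular jets

The bases behind (3.1) need not have bounded derivatives near a critical point. We therefore have no bound for the factors $\mathsf P,\mathsf Q$ in (3.5), and the next theorem does not use one.

Put $N=2m^3$. For polynomials of degree at most $N$ we use the norm $\|p\|=\max_{i=0,\dots,N}|p(i)|$.

**Theorem 4.1.** *For each $M$ there are constants $c,C>0$, depending only on $m$ and $M$, with the following property. Let $\mathfrak j$ be a regular jet with $|\mathfrak j|\le M$ and index at most $\nu$, where $1\le\nu\le m$. Let $g(s)$ be the sum of the squares of the minors of order $\nu m-a$ of $\mathcal H_{\nu-1}(s)$.*

*Then $|\Delta|\le C$. For $\nu-1\le l\le m$ and $-1\le s\le N$, the matrix $\mathcal H_l(s)$ has corank $a$, and for all $y=(y_0,\dots,y_\nu)$,*

$$c\,|\Delta|^{\,l+1+\nu}\le\operatorname{vol}\mathcal H_l(s)\le C\,|\Delta|^{\,l+1-\nu},\tag{4.1}$$

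$$|\mathcal H_\nu(s)y|\ge c\,|\Delta|^{\nu+1}\,|y_0|,\tag{4.2}$$

$$|\mathcal H_\nu(s)y|\ge c\,|\Delta|\,\big(g(s)/\|g\|\big)^{1/2}\,|y_0| .\tag{4.3}$$

*Moreover, there is a matrix $\Gamma\in\mathbb R^{m\times\nu m}$ with*

$$|\Gamma|\le C|\Delta|^{-\nu},\qquad \operatorname{im}(I-\mathcal F_{[\nu-1]}\Gamma)\subseteq\operatorname{im}\mathcal E_{[\nu-1]} .\tag{4.4}$$

*Proof.* Write $\mathsf A=\mathsf P\mathsf D\mathsf Q$ as in (3.5). The corank is given by (3.6).

*Step 1: Factorization of the minors.* The matrix $\mathcal H_l(\mathsf D;s)$ does not depend on $s$. It moves the $i$th component of each block down by $k_i$ blocks.

Let the $a$ columns of $V_0$ be the unit vectors of $\mathbb R^{\nu m}$ that belong to component $i$ in the last $k_i$ blocks, for $i=1,\dots,m$. Let the $a$ rows of $W_0$ be those that belong to component $i$ in the first $k_i$ blocks. Order both first by $i$ and then by block. Define the polynomial matrices

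$$V(n)=\mathcal H_{\nu-1}(\mathsf Q^{-1};n-\nu+1)\,V_0,\qquad W(s)=W_0\,\mathcal H_{\nu-1}(\mathsf P^{-1};s).$$

They have rank $a$ everywhere. Let $l\ge\nu-1$. By block triangularity, the columns of $\begin{bmatrix}0\\V(s+l)\end{bmatrix}$ span the kernel of $\mathcal H_l(s)$, and the rows of $[W(s)\ 0]$ span its left kernel.

For any $X_1$ with $a$ columns and any $X_2$ with $a$ rows we claim that

$$\det\begin{bmatrix}\mathcal H_l(s)&X_1\\X_2&0\end{bmatrix}=\big((-1)^a\Delta\big)^{l+1}\det\big([W(s)\ 0]X_1\big)\,\det\Big(X_2\begin{bmatrix}0\\V(s+l)\end{bmatrix}\Big).\tag{4.5}$$

Extracting $\mathcal H_l(\mathsf P;s)$ and $\mathcal H_l(\mathsf Q;s)$ produces the factor $\Delta^{l+1}$ and reduces the claim to $\mathsf P=\mathsf Q=I$. Laplace expansion along the zero rows and zero columns of $\mathcal H_l(\mathsf D;s)$ then gives the two determinants on the right, up to a sign independent of $X_1,X_2$.

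To find the sign, take $X_1=[W_0\ 0]^*$ and $X_2=[0\ V_0^*]$. The bordered matrix is then a permutation matrix. For each $i$ it shifts $l+1+k_i$ symbols cyclically by $k_i$ places. Its determinant is $\prod_i(-1)^{k_i(l+k_i)}=(-1)^{a(l+1)}$. This proves (4.5).

Let $X_1,X_2$ run through all selections of unit vectors and sum the squares. With the positive polynomials $v=\det V^*V$ and $w=\det WW^*$, the Cauchy–Binet formula gives

$$\big(\operatorname{vol}\mathcal H_l(s)\big)^2=\Delta^{2(l+1)}\,v(s+l)\,w(s).\tag{4.6}$$

In the next three steps all arguments of $v$ and $w$ lie in a bounded interval that depends only on $m$.

*Step 2: An upper bound for independent arguments.* By (4.6), $g(s)=\Delta^{2\nu}v(s+\nu-1)w(s)$. By its definition through minors, $g$ has degree at most $N$ and $\|g\|\le C$. Lemma A.3 and the equivalence of norms on polynomials of degree at most $N$ give

$$\Delta^{2\nu}\,v(n)\,w(s)\le C\|g\|\le C\qquad\text{for independent } n,s .\tag{4.7}$$

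*Step 3: A lower bound for adjacent arguments.* Split

$$\mathcal H_{2\nu-1}(n-\nu+1)=\begin{bmatrix}\mathcal H_{\nu-1}(n-\nu+1)&0\\B(n)&\mathcal H_{\nu-1}(n+1)\end{bmatrix},\qquad |B(n)|\le C .$$

Multiply from the left by $[0\ W_0]\,\mathcal H_{2\nu-1}(\mathsf P^{-1};n-\nu+1)=[\,*\ \ W(n+1)]$, and from the right by

$$\mathcal H_{2\nu-1}(\mathsf Q^{-1};n-\nu+1)\begin{bmatrix}V_0\\0\end{bmatrix}=\begin{bmatrix}V(n)\\ *\end{bmatrix}.$$

The unspecified blocks drop out, because $V(n)$ and $W(n+1)$ annihilate the two diagonal blocks. On the other hand, the product equals $[0\ W_0]\,\mathcal H_{2\nu-1}(\mathsf D;\cdot)\begin{bmatrix}V_0\\0\end{bmatrix}=I_a$. Hence

$$W(n+1)\,B(n)\,V(n)=I_a .\tag{4.8}$$

The matrix $J(n)=V(n)W(n+1)$ has rank $a$, and $J(n)B(n)$ is the identity on its image. So each of its $a$ nonzero singular values is at least $1/C$. Their product is $(v(n)w(n+1))^{1/2}$. Consequently

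$$v(n)w(n+1)\ge c,\qquad |J(n)|\le C\big(v(n)w(n+1)\big)^{1/2}\le C|\Delta|^{-\nu}.$$

Together with (4.7), the first inequality shows $|\Delta|\le C$.

*Step 4: A lower bound for independent arguments.* Steps 2 and 3 give

$$v(n)w(s)=\frac{v(n)w(n+1)\cdot v(s-1)w(s)}{v(s-1)w(n+1)}\ge c\,\Delta^{2\nu}.\tag{4.9}$$

Now (4.1) follows from (4.6), (4.7) and (4.9).

*Step 5: The first block.* Deleting the first block column of $\mathcal H_\nu(s)$ leaves $\mathcal H_{\nu-1}(s+1)$ below a zero block row, and it lowers the rank by $m$. By Lemma A.2 and (4.6),

$$|\mathcal H_\nu(s)y|\ge c\,\frac{\operatorname{vol}\mathcal H_\nu(s)}{\operatorname{vol}\mathcal H_{\nu-1}(s+1)}\,|y_0|=c\,|\Delta|\Big(\frac{w(s)}{w(s+1)}\Big)^{1/2}|y_0| .$$

Multiply numerator and denominator of $w(s)/w(s+1)$ by $v(s-1)$. Step 3 and (4.7) then bound the quotient below by $c\Delta^{2\nu}$, which gives (4.2). Multiplying instead by $\Delta^{2\nu}v(s+\nu-1)$ and using (4.7) bounds it below by $c\,g(s)/\|g\|$. This gives (4.3).

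*Step 6: The matrix $\Gamma$.* For integers $p\ge0$ we have $A_{p+1}(p)=F^{(p)}$ and $A_i(p)=0$ for $i\ge p+2$. Thus $B(-1)=[0\ \cdots\ 0\ \ \mathcal F_{[\nu-1]}]$.

Let $\Gamma$ be the last block row of $J(-1)$. Multiplying (4.8) at $n=-1$ from the right by $W(0)$ gives $W(0)\mathcal F_{[\nu-1]}\Gamma=W(0)$. Since $\ker W(0)=\operatorname{im}\mathcal E_{[\nu-1]}$, assertion (4.4) follows. ∎

### 4.2 Limits of regular jets

**Definition 4.2.** A jet $\mathfrak j$ is *nondegenerate* if it is the limit of regular jets $\mathfrak j_k$ with $\inf_k|\Delta(\mathfrak j_k)|>0$.

**Proposition 4.3.** *For every such sequence, $d(\mathfrak j_k)$ is eventually constant and $\Delta(\mathfrak j_k)$ converges. The limits $d(\mathfrak j)$ and $\Delta(\mathfrak j)\ne0$ depend only on $\mathfrak j$. If all $\mathfrak j_k$ have index at most $\nu$, the assertions of Theorem 4.1 hold for $\mathfrak j$ as well.*

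*Proof.* Consider any subsequence along which $a$ is constant and $\Delta(\mathfrak j_k)$ tends to some $\Delta_\infty$. Every subsequence contains one of this kind, because $|\Delta|\le C$.

In the limit, the minors of $\mathcal H_l(s)$ of order greater than $(l+1)m-a$ vanish. By (4.1), those of order $(l+1)m-a$ do not all vanish. So the corank at $\mathfrak j$ is $a$. In particular $a=\operatorname{corank}\mathcal E_{[m]}$ is determined by $\mathfrak j$.

The inequalities (4.1)–(4.3) pass to the limit. So does (4.4): the matrices $\Gamma$ are bounded, and the orthoprojectors onto $\operatorname{im}\mathcal E_{[\nu-1]}$ converge since the rank is preserved.

It remains to express $\Delta_\infty$ through $\mathfrak j$. Take $\nu=m$. Choose $X_1,X_2$ such that the bordered determinant $\beta_{m-1}(s)$ in (4.5), formed for $\mathfrak j$ and $l=m-1$, is nonzero at $s=0$. Define $\beta_m(s)$ for $l=m$ by appending a zero block below $X_1$ and to the left of $X_2$. For the jets $\mathfrak j_k$, formula (4.5) gives polynomials $p_k,r_k$ with

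$$\beta_{m-1}(s;\mathfrak j_k)=p_k(s)r_k(s),\qquad \beta_m(s;\mathfrak j_k)=(-1)^a\Delta(\mathfrak j_k)\,p_k(s)r_k(s+1).$$

For large $k$ they are nonzero, and we normalize $\|r_k\|=1$. By Lemma A.3 the $p_k$ are bounded. Along a further subsequence both identities pass to the limit, with nonzero polynomials $p,r$. Since $r(s+1)/r(s)\to1$,

$$\Delta_\infty=(-1)^a\lim_{s\to\infty}\frac{\beta_m(s;\mathfrak j)}{\beta_{m-1}(s;\mathfrak j)}.\tag{4.10}$$

Thus all subsequential limits agree. ∎

## 5 Main equivalence theorem concerning almost regular DAEs

### 5.1 The theorem

We first need a way to find regular points.

**Lemma 5.1.** *If $\operatorname{corank}\mathcal E_{[m]}\le m$ on an interval, then the regular points are dense in it.*

*Proof.* Suppose the step (2.1) applies to a pair of class $C^l$, $l\ge1$. By (3.4), $\mathcal E_{[l]}$ has the same corank as the array of the transformed pair. Split each unknown block of that array as $(\eta_p,\zeta_p)\in\mathbb R^r\times\mathbb R^{m-r}$.

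The kernel equations say that $\zeta_0=\dots=\zeta_{l-1}=0$, and that $(\eta_0,\dots,\eta_{l-1})$ lies in the kernel of the array $\mathcal E^{(1)}_{[l-1]}$ of the reduced pair. One further equation for $(\eta_l,\zeta_l)$ remains, and its matrix $Y^*EK$ has full row rank $r$. Therefore

$$\operatorname{corank}\mathcal E_{[l]}=(m-r)+\operatorname{corank}\mathcal E^{(1)}_{[l-1]}.$$

Now start the reduction on an arbitrary subinterval. At each level $i$, shrink the interval so that $E_i$ and $[E_i\ F_i]$ have constant ranks. If no regular DAE results, we meet a pair of size $1\le m_i\le m-i$ and class $C^{m-i}$ for which $[E_i\ F_i]$ lacks full row rank.

A nonsingular $C^{m-i}$ scaling gives this pair a zero row. Its array of order $m-i$ then has corank at least $m-i+1$. Hence $\operatorname{corank}\mathcal E_{[m]}\ge(m-m_i)+(m-i+1)\ge m+1$, a contradiction. ∎

**Theorem 5.2 (Main Equivalence Theorem).** *Let $E,F\in C^m(\mathcal I,\mathbb R^{m\times m})$.*

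**Part A (Equivalence).** *The following three assertions are equivalent.*

1. *There is a regular point, and $|\Delta|$ is bounded away from zero on the regular points of each compact subinterval.*
2. *$\mathcal E_{[m]}$ has constant rank, and this rank is at least $m^2$.*
3. *$\mathcal E_{[m]}$ has constant rank and is 1-full, and $[\mathcal E_{[m]}\ \mathcal F_{[m]}]$ has full row rank.*

*They imply that the DAE is solvable and almost regular. For $C^\infty$ coefficients, each of these two properties conversely implies (1)–(3).*

**Part B (Characteristics).** *Under (1)–(3), the regular points are dense and share one value $d$. The determinant extends to a continuous function on $\mathcal I$ without zeros. The differentiation index is the largest index of a regular point.*

**Part C (A priori estimates).** *Let (1)–(3) hold on a compact interval, and put $\mu=\max\{1,\mu^{diff}\}$. Then each solution with $q\in C^m$ satisfies*

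$$\operatorname{dist}\big(x(t),S_{can}(t)\big)\le C\,|\Delta(t)|^{-\mu}\,|q_{[\mu-1]}(t)|,\tag{5.1}$$

$$|x(t)|\le C\,|\Delta(t)|^{-\mu-1}\big(|E(t)x(t)|+|q_{[\mu-1]}(t)|\big),\tag{5.2}$$

$$|x(t)|\le C_1\Big(|E(t_0)x(t_0)|+\max_{\sigma\text{ between }t_0\text{ and }t}|q_{[\mu-1]}(\sigma)|\Big).\tag{5.3}$$

*Here $C$ depends only on $m$ and the $C^m$ norms of $E,F$. The constant $C_1$ depends in addition on the length of $\mathcal I$ and on $\min|\Delta|$.*

*Proof.* **(1) implies (3) and Part B.** The jet at any point of $\overline{\mathcal I_{reg}}$ is nondegenerate. So $\operatorname{corank}\mathcal E_{[m]}\le m$ there, and by semicontinuity also nearby. By Lemma 5.1 the set $\overline{\mathcal I_{reg}}$ is open. Being closed and nonempty, it equals $\mathcal I$.

By Proposition 4.3, $d$ and $\Delta$ have limits along $\mathcal I_{reg}$ at every point. They therefore extend continuously, $d$ is constant, and $\Delta$ has no zeros.

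Let $\bar\mu$ be the largest index of a regular point. For each $\nu$ with $\max\{1,\bar\mu\}\le\nu\le m$, Theorem 4.1 holds at every point of $\mathcal I$. Thus the arrays $\mathcal E_{[l]}$, $\nu-1\le l\le m$, all have corank $a$. By block triangularity their left kernels agree up to appended zeros. Now (4.4) shows that each $[\mathcal E_{[l]}\ \mathcal F_{[l]}]$ has full row rank, and (4.2) shows that $\mathcal E_{[\nu]}$ is 1-full. Taking $\nu=m$ gives (3).

We also obtain $\mu^{diff}\le\bar\mu$; if $\bar\mu=0$, then $a=0$ and $E$ is nonsingular. For $l<\bar\mu$, consider a regular point of index $\bar\mu$. The kernel vectors of $\mathcal E_{[l]}$ with $y_0=0$ correspond to $\ker\mathcal H_{l-1}(1)$, read as $\{0\}$ for $l=0$. By (3.6) this space has smaller dimension than $\ker\mathcal E_{[l]}$. So $\mathcal E_{[l]}$ is not 1-full, and $\mu^{diff}=\bar\mu$.

**(3) implies (2),** since $\mathcal F_{[m]}$ has only $m$ columns.

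**(2) implies (1).** Regular points exist by Lemma 5.1. Constant rank makes $\operatorname{vol}\mathcal E_{[m]}$ continuous and positive. At regular points, (4.1) with $l=\nu=m$ gives $|\Delta|\ge\operatorname{vol}\mathcal E_{[m]}/C$.

**(1)–(3) imply solvability.** We use the completion ODE of [4] and verify that $C^m$ coefficients suffice. Let the rows of a $C^1$ matrix function $Z$ be a basis of the left kernel of $\mathcal E_{[m-1]}$. For $q\in C^m$ put

$$h(t,x)=Z(\mathcal F_{[m-1]}x-q_{[m-1]}),\qquad y(t,x)=\mathcal E_{[m]}^+(q_{[m]}-\mathcal F_{[m]}x).$$

The equation $h(t,x)=0$ defines an affine space of dimension $d$. The rows of $[Z\ 0]$ span the left kernel of $\mathcal E_{[m]}$, so the residual is

$$\rho:=\mathcal F_{[m]}x+\mathcal E_{[m]}y-q_{[m]}=[Z\ 0]^*(ZZ^*)^{-1}h .$$

Fix $(t,x)$, and let $p$ be a polynomial with value $x$ and successive derivatives $y_0,\dots,y_m$ at $t$. Differentiating the identity $h(\cdot,p)=Z\,(Lp-q)_{[m-1]}$ at $t$ gives

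$$h_t+h_xy_0=Z'\,(\rho_0,\dots,\rho_{m-1})+Z\,(\rho_1,\dots,\rho_m).$$

Hence, along each solution of the linear ODE $x'=y_0(t,x)$, the function $h$ satisfies a linear homogeneous ODE with continuous coefficients. If $h$ vanishes at one point, then $\rho\equiv0$, and the block $\rho_0=0$ is the DAE. We obtain a $d$-dimensional affine family of solutions on all of $\mathcal I$.

Let $x$ be any $C^1$ solution on a subinterval. Near a regular point the solution set has dimension $d$, so $x$ agrees there with a member of the family. Thus $x'=y_0(t,x)$ and $h(t,x)=0$ hold on a dense set, and by continuity throughout. So $x$ is the restriction of a member of the family. This proves solvability. The same holds on every subinterval, so the DAE is almost regular.

**The converse.** For $C^\infty$ coefficients, solvability or almost regularity gives solvability on a compact neighborhood of each point. By (F1), assertion (2) holds locally, hence on $\mathcal I$.

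**Part C.** We have just seen that for each solution and each $t$ there is a vector $y$ with $\mathcal F_{[\mu-1]}x+\mathcal E_{[\mu-1]}y=q_{[\mu-1]}$. Since the left kernels agree, we also have

$$S_{can}=\{\xi:\mathcal F_{[\mu-1]}\xi\in\operatorname{im}\mathcal E_{[\mu-1]}\}.$$

By (4.4) with $\nu=\mu$, the vector $x-\Gamma q_{[\mu-1]}$ lies in $S_{can}$. This is (5.1).

By (3.3), $\mathcal H_\mu(-1)$ maps $(x,y)$ to $(Ex,q_{[\mu-1]})$, so (4.2) gives (5.2). Finally, insert (5.2) into $(Ex)'=q+(E'-F)x$ and apply Gronwall's lemma. Using (5.2) once more gives (5.3). ∎

### 5.2 Which critical points are harmless?

**Corollary 5.3.** *Let $t_*\in\overline{\mathcal I_{reg}}$ be critical, and let $d_*$ be the upper limit of $d(t)$ as $t\to t_*$ in $\mathcal I_{reg}$. The following assertions are equivalent.*

1. *$\liminf|\Delta(t)|>0$ as $t\to t_*$ in $\mathcal I_{reg}$.*
2. *There is one sequence of regular points $t_k\to t_*$ with $d(t_k)=d_*$ along which $\Delta$ does not tend to zero.*

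*They imply that $t_*$ is harmless. For $C^\infty$ coefficients, every harmless critical point lies in $\overline{\mathcal I_{reg}}$ and satisfies them.*

*Proof.* Clearly (1) implies (2). Under (2), Proposition 4.3 gives $\operatorname{corank}\mathcal E_{[m]}(t_*)=m-d_*$. On a small interval around $t_*$ the corank is then at most $m-d_*$, and the regular points are dense by Lemma 5.1.

At these regular points $d\le d_*$, so the corank is at least $m-d_*$. By semicontinuity this lower bound holds on the whole interval. Thus assertion (2) of Theorem 5.2 holds near $t_*$. That theorem gives (1) and all remaining claims. ∎

Suppose that the coefficients are $C^\infty$ and that the regular points are dense and share one value $d$. Then $\Delta$ *extends continuously to $\mathcal I$, and its zeros are exactly the serious critical points.* Indeed, at any point either all sequences give $\Delta\to0$, or Corollary 5.3 and Part B apply. In this situation a critical point can be judged from one side only.

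### 5.3 Growth of the flow

Gronwall's lemma applied to (5.2) leads to $\exp(C/\min|\Delta|^{\mu+1})$. For smooth coefficients the true growth of the flow is no worse than for an implicit ODE, whatever the index.

**Theorem 5.4.** *Let $E,F\in C^\infty([0,1],\mathbb R^{m\times m})$.*

1. *Let the DAE be solvable on $[0,1]$, and put $\delta=\min|\Delta|$. Then all homogeneous solutions satisfy*
$$|x(t)|\le e^{C/\delta}\,|x(t_0)|,\qquad t,t_0\in[0,1].$$
*Here $C$ depends only on $m$ and on the norms of $E,F$ in $C^{N+9m}$.*

2. *Let the DAE be solvable on $(0,1]$, with $|\Delta(t)|\ge\gamma t^n$ for some $\gamma>0$ and some integer $n\ge1$. Then there are $t_0\in(0,\frac12]$ and $C$ such that all nontrivial homogeneous solutions satisfy, for $0<t\le t_0$,*
$$\Big|\log\frac{|x(t)|}{|x(t_0)|}\Big|\le\begin{cases}C\log(1/t),&n=1,\\ C\,t^{1-n},&n\ge2.\end{cases}$$

*Proof.* We use Theorem 4.1 with $\nu=m$ and write $g(s,t)$ for its polynomial at the point $t$. Homogeneous solutions are smooth, since the completion ODE is smooth. Put $\xi_i=|x_{[i]}|$.

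For $i\in\{0,\dots,N\}$, differentiate the DAE $i,\dots,i+m$ times. By (3.2), the vector $\mathcal H_m(i)\,(x^{(i+1)},\dots,x^{(i+m+1)})$ has norm at most $C\xi_i$. Therefore (4.2) gives $\xi_N\le C|\Delta|^{-\kappa}|x|$ with $\kappa=N(m+1)$.

Call $i$ *good* at $t$ if $g(i,t)\ge\frac12\|g(\cdot,t)\|$. For good $i$, estimate (4.3) gives the stronger bound $|x^{(i+1)}|\le C\xi_i/|\Delta|$. If one $i$ is good at all points between $t_0$ and $t$, Gronwall's lemma for $x_{[i]}$ yields

$$|x(t)|\le C\,|\Delta(t_0)|^{-\kappa}\exp\Big(C\Big|\int_{t_0}^t\frac{d\sigma}{|\Delta(\sigma)|}\Big|\Big)\,|x(t_0)| .\tag{5.4}$$

(1) By (4.1), $g(i,t)\ge c\delta^{4m}$. Each $g(i,\cdot)$ is a polynomial in derivatives of $E,F$ of order below $m$, so its derivative of order $8m$ is bounded by $C$.

Divide $[0,1]$ into at most $C\delta^{-1/2}$ intervals of length at most $c_1\delta^{1/2}$. For small $c_1$, the Taylor polynomial of degree $8m-1$ approximates $g(i,\cdot)$ on each interval with relative error at most $1/3$.

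Each interval splits into a bounded number of pieces on which one of these $N+1$ Taylor polynomials is the largest. The corresponding $i$ is good on that piece. Applying (5.4) piece by piece bounds the growth factor by

$$\big(C\delta^{-\kappa}\big)^{C\delta^{-1/2}}e^{C/\delta}.$$

Since $\delta\le C$, we have $\log(C\delta^{-\kappa})\le C\delta^{-1/2}$ with a new constant, and the claim follows.

(2) Each $g(i,\cdot)$ is smooth on $[0,1]$ and at least $ct^{4mn}$. So it is asymptotic to $\gamma_it^{n_i}$ as $t\to0$, with some $\gamma_i>0$. Choose $i$ with the least $n_i$ and, among those, the largest $\gamma_i$. This $i$ is good on some interval $(0,t_0]$. Now apply (5.4) in both directions. ∎

At a simple zero of $\Delta$, homogeneous solutions therefore grow or decay at most like powers of $t$, as they do at an ODE singularity of the first kind.

## 6 A selection of simple examples

**Example 6.1 (Known critical points).** Formula (3.1) and Proposition 3.3 give the following values for examples of [9].

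| Example in [9] | $\Delta$ at regular points | Critical points |
|---|---|---|
| 7.1 | $2(1-t)$ | $t=1$ is serious |
| 7.3 | $-\beta(t)$ | zeros of $\beta$ are serious |
| 7.5 | $\alpha(t)$ where $\alpha\ne0$, and $-6$ where $\alpha\equiv0$ | boundary points of $\{\alpha\ne0\}$ are serious |
| 7.6–7.9 | $1$ | all are harmless |

**Example 6.2 (No limiting projectors).** For $t\ne0$ let

$$e_1=\begin{bmatrix}\cos(1/t)\\ \sin(1/t)\end{bmatrix},\qquad e_2=\begin{bmatrix}-\sin(1/t)\\ \cos(1/t)\end{bmatrix},\qquad \varrho(t)=\gamma\, e^{-1/t^2}\sin(1/t),\quad\gamma>0 .$$

Put $E=t^2\varrho\,e_1e_2^*$, $E(0)=0$ and $F=I$. These coefficients are $C^\infty$. For $t\neq0$ the transformation $K=[e_1\ e_2]$, $U=K^*$ leads to

$$\tilde E=\begin{bmatrix}0&t^2\varrho\\0&0\end{bmatrix},\qquad \tilde F=\begin{bmatrix}1-\varrho&0\\0&1\end{bmatrix}.$$

So the regular points are dense, with $d=0$ and $\Delta=1-\varrho$. Rank drops of $E$ accumulate at $0$, and this point is harmless because $\Delta\to1$.

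However, $\ker E$ rotates infinitely often near $0$ and contains no continuous nowhere vanishing vector function. Hence the nullspace projectors have no continuous extension to $0$, and there is no standard canonical form near $0$.

For large $\gamma$ there are also points with $\varrho=1$. They are serious, although $\det(\lambda E(t)+F(t))=1$ for all $\lambda$ and $t$.

**Example 6.3 (The exponents are optimal).** On $[0,1]$ and for $0<\varepsilon\le1$, consider

$$(\varepsilon+t)x_1=1,\qquad x_{i+1}-x_i'=0,\quad i=1,\dots,\mu-1 .$$

This DAE is regular with index $\mu$, $d=0$ and $\Delta=\varepsilon+t$. Its solution satisfies $|x_\mu(0)|=(\mu-1)!\,\Delta(0)^{-\mu}$. So the exponent $\mu$ in (5.1) cannot be lowered.

The equation $\varepsilon x'-x=0$ has $\Delta=\varepsilon$ and growth factor $e^{1/\varepsilon}$. So the power of $1/\delta$ in Theorem 5.4(1) cannot be lowered either.

## 7 About nonlinear DAEs

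We now consider

$$f(t,x,x')=q(t),\qquad f\in C^\infty(\mathcal O,\mathbb R^m),\quad \mathcal O\subseteq\mathbb R^{1+2m}\ \text{open},\tag{7.1}$$

where $q$ is a perturbation. Let $z=(t,x,x^1,\dots,x^{m+1})$ denote the jet variables, and let $\mathfrak F_{[l]}(z)$ collect $f$ and its first $l$ total derivatives.

A smooth reference function with jet $z$ at time $t$ has a linearization $\{f_{x^1},f_x\}$. The jet $\mathfrak j(z)$ of this pair depends only on $z$, and it does so continuously. Its arrays $\mathcal F_{[l]}(z)$ and $\mathcal E_{[l]}(z)$ are the partial Jacobians of $\mathfrak F_{[l]}$ with respect to $x$ and $(x^1,\dots,x^{l+1})$ [9, Section 9.1].

We call $z$ *regular* if the linearizations along all reference functions with jets in some neighborhood of $z$ are regular with the same characteristic values. This includes all jets above a regularity region [13, Theorem 3.33]. At regular jets, $d(z)$, $\mu(z)$ and $\Delta(z)$ are defined through $\mathfrak j(z)$.

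**Definition 7.1.** Let $1\le\nu\le m$. The DAE (7.1) is *resolvable of order $\nu$ at $z_*$* if there are a splitting $x=(u,v)$ of the coordinates, an open neighborhood $\mathcal U$ of $z_*$, an open set $\mathcal V$ and smooth functions $\varphi,\psi$ on $\mathcal V$ such that the system

$$u'=\varphi(t,u,q_{[\nu]}),\qquad v=\psi(t,u,q_{[\nu-1]})\tag{7.2}$$

has the following two properties.

- (a) Every smooth $x$ with jets in $\mathcal U$ satisfies $(t,u,q_{[\nu]})\in\mathcal V$ and (7.2), where $q=f(t,x,x')$.
- (b) All smooth $u,v,q$ that satisfy $(t,u,q_{[\nu]})\in\mathcal V$ and (7.2) solve (7.1).

If $\mathfrak F_{[m]}(z_*)=0$, resolvability gives local solutions for all initial values of $u$ near $u_*$ and all smooth $q$ with small $q_{[\nu]}$. It also gives uniqueness among the solutions with jets in $\mathcal U$.

**Theorem 7.2.** *Let $z_*$ be a limit of regular jets. Let $d_*$ and $\mu_*$ be the upper limits of $d$ and $\mu$ over regular jets $z\to z_*$. The following assertions are equivalent.*

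1. *$\liminf|\Delta(z)|>0$ over regular jets $z\to z_*$.*
2. *There is one sequence of regular jets $z_k\to z_*$ with $d(z_k)=d_*$ along which $\Delta$ does not tend to zero.*
3. *Near $z_*$, the array $\mathcal E_{[m]}$ has constant rank at least $m^2$.*
4. *The DAE is resolvable at $z_*$, of some order $\nu\le m$.*

*In this case one can take $\nu=\max\{1,\mu_*\}$ and $u\in\mathbb R^{d_*}$. Moreover, all linearizations along reference functions with jets near $z_*$ are solvable.*

The passage from rank conditions to an explicit system follows the usual derivative array approach; compare [5]. The new content is that (1) or (2) supplies those conditions.

*Proof.* We first show that regular jets are dense in any open set on which $\operatorname{corank}\mathcal E_{[m]}\le m$. The arrays $\mathcal E_{[0]},\dots,\mathcal E_{[m]}$ have locally constant ranks on a dense open subset. There the linearizations have a differentiation index by Theorem 5.2, and they are regular with locally the same characteristic values by (F2).

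Clearly (1) implies (2). With the density just established, the proof of Corollary 5.3 shows that (2) implies (3). The bound $\operatorname{vol}\mathcal E_{[m]}\le C|\Delta|$ shows that (3) implies (1).

**(1) and (3) imply (4).** Put $\nu=\max\{1,\mu_*\}$. For $z$ near $z_*$, the jet $\mathfrak j(z)$ is a limit of regular jets with index at most $\nu$ and with $|\Delta|$ bounded below. As in the proof of Theorem 5.2, for $l\in\{\nu-1,\nu\}$ the array $\mathcal E_{[l]}$ has corank $m-d_*$ and $[\mathcal E_{[l]}\ \mathcal F_{[l]}]$ has full row rank. Also, $\mathcal E_{[\nu]}$ is 1-full.

The space $S(z)=\{\xi:\mathcal F_{[l]}\xi\in\operatorname{im}\mathcal E_{[l]}\}$ is the same for both values of $l$. It has dimension $d_*$ and depends continuously on $z$. Choose $x=(u,v)$ so that $S(z)$ is a graph over the $u$-coordinates near $z_*$, and put

$$\Phi_l(z)=(t,u,\mathfrak F_{[l]}(z)).$$

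Each $\Phi_l$ is a submersion. Indeed, full row rank allows any variation of $\mathfrak F_{[l]}$, and an element of $S$ then adjusts the variation of $u$.

On the kernel of $D\Phi_l$, the variation of $x$ lies in $S$ and has no $u$-component, so it vanishes. For $l=\nu$ the variation of $x^1$ vanishes too, by 1-fullness. By the rank theorem, on a neighborhood $\mathcal U$ of $z_*$,

$$v=\psi\circ\Phi_{\nu-1},\qquad u^1=\varphi\circ\Phi_\nu$$

with smooth $\psi,\varphi$. This gives (a) with the open set $\mathcal V=\Phi_\nu(\mathcal U)$.

For (b), let $u,v,q$ satisfy (7.2) and fix $t_0$. Choose $z\in\mathcal U$ with $\Phi_\nu(z)=(t_0,u(t_0),q_{[\nu]}(t_0))$. Let $\tilde x$ be a polynomial with jet $z$ at $t_0$, and put $\tilde q=f(\cdot,\tilde x,\tilde x')$.

By (a), $\tilde x$ and $\tilde q$ satisfy (7.2) near $t_0$. That system determines $x(t_0)$ and $x'(t_0)$ from $u(t_0)$ and $q_{[\nu]}(t_0)$. So $x$ and $\tilde x$ have the same value and derivative at $t_0$. Hence $f(t_0,x(t_0),x'(t_0))=\tilde q(t_0)=q(t_0)$.

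**(4) implies (3).** Let $u\in\mathbb R^d$ and $z\in\mathcal U$, and take $t_0,\tilde x,\tilde q$ as above. For a smooth function $p$ and $\eta\in\mathbb R^d$, solve (7.2) near $t_0$ with the perturbation $\tilde q+\varepsilon p$ and the initial value $\tilde u(t_0)+\varepsilon\eta$.

By (b) this gives solutions of (7.1), and by (a) the one for $\varepsilon=0$ is $\tilde x$. Differentiation with respect to $\varepsilon$ gives a smooth solution of the linearization. It has right-hand side $p$ and $u$-component $\eta$ at $t_0$.

Consequently $[\mathcal E_{[m]}\ \mathcal F_{[m]}](z)$ has full row rank, and $\{\xi:\mathcal F_{[m]}\xi\in\operatorname{im}\mathcal E_{[m]}\}$ has dimension at least $d$. Differentiating the identity $v=\psi(t,u,\mathfrak F_{[\nu-1]}(z))$ shows that $\xi_v=\psi_u\xi_u$ on this space. Its dimension is therefore exactly $d$, and $\operatorname{corank}\mathcal E_{[m]}(z)=m-d$ throughout $\mathcal U$. ∎

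**Corollary 7.3.** *If all regular jets have the same degree of freedom, then $\Delta$ extends continuously to their closure. A jet in this closure is resolvable exactly if $\Delta\neq0$ there.*

*Proof.* At any such jet, either $\Delta\to0$ along all sequences of regular jets, or assertion (2) holds. In the second case (1) holds, and Proposition 4.3 provides a nonzero limit. ∎

**Example 7.4.** For the two DAEs on the unit circle in [9, Section 9.6] one has $\Delta=\det G_1=2x_2$. No jet on the border $x_2=0$ is resolvable. For the examples of Campbell and of Riaza in the same section one finds $\Delta=1$. Their borders consist of resolvable jets, although the rank of $f_{x^1}$ drops there.

## 8 Conclusions

The canonical characteristic values describe the structure of a DAE at its regular points. For $C^\infty$ coefficients, one further quantity decides whether a limit of such points is harmless: the determinant $\Delta$. The tractability framework already computes it as $\det G_\mu$. The same quantity bounds the solutions independently of how close any rank is to changing.

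We have proved necessity of the criterion only for $C^\infty$ coefficients, and the nonlinear statement is local in the jet space. At zeros of $\Delta$ of finite order we obtain growth bounds. A classification of the serious critical points is not attempted here.

## Appendix

### A.1 A real-valued determinant for series

The ring $\mathcal S$ lies in the skew field $\mathbb K$ of Laurent series in $\tau$ with coefficients in $\mathbb R(n)$.

**Lemma A.1.** *There are homomorphisms $\operatorname{Det}:GL_m(\mathbb K)\to\mathbb R\setminus\{0\}$, $m\ge1$, with the following properties.*

1. *On a block triangular matrix, $\operatorname{Det}$ is the product of its values on the diagonal blocks.*
2. *$\operatorname{Det}\tau=1$.*
3. *$\operatorname{Det}\mathsf P=\det P_0$ if $\mathsf P$ is invertible over $\mathcal S$.*

*Proof.* For a nonzero series with lowest term $p(n)\tau^k$, let $\chi$ be the quotient of the leading coefficients of the numerator and the denominator of $p$. A shift of $n$ does not change this quotient, so $\chi$ is multiplicative.

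Dieudonné's determinant [2, Chapter IV] is a homomorphism from $GL_m(\mathbb K)$ to the abelianization of $\mathbb K\setminus\{0\}$. It is unchanged when a left multiple of one row is added to another, and on triangular matrices it is the class of the product of the diagonal entries. Let $\operatorname{Det}$ be its composition with $\chi$. Then (1) and (2) follow.

For (3), write $\mathsf P=P_0(I+\tau\mathsf R)$. Gaussian elimination over the field $\mathbb R(n)$ gives $\operatorname{Det}P_0=\chi(\det P_0)=\det P_0$. Elimination in $I+\tau\mathsf R$ produces only pivots congruent to 1 modulo $\tau$. ∎

### A.2 Volumes and polynomials

**Lemma A.2.** *Let $H=[H_1\ H_2]$, where $H_1$ has $m$ columns and $\operatorname{rank}H=m+\operatorname{rank}H_2$. Then for $y=(y_0,\bar y)$,*

$$|Hy|\ge|H|^{1-m}\,\frac{\operatorname{vol}H}{\operatorname{vol}H_2}\,|y_0| .$$

*Proof.* Let $\Pi$ be the orthoprojector onto $(\operatorname{im}H_2)^\perp$. The rank condition makes $\Pi H_1$ injective and gives $\ker H=\{0\}\times\ker H_2$. The Gram determinant of $H$ on $\mathbb R^m\times(\ker H_2)^\perp$ therefore yields $\operatorname{vol}H=\operatorname{vol}(\Pi H_1)\operatorname{vol}H_2$.

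Each of the $m$ singular values of $\Pi H_1$ is at most $|H|$. So the smallest is at least $|H|^{1-m}\operatorname{vol}(\Pi H_1)$. Finally, $|Hy|\ge|\Pi H_1y_0|$. ∎

The last lemma is a qualitative form of Gelfond's classical inequality.

**Lemma A.3.** *There is a constant $C_N$ such that $\|p\|\,\|r\|\le C_N\|pr\|$ for all nonzero real polynomials with $\deg p+\deg r\le N$.*

*Proof.* For each $k\le N$, the pairs with $\deg p\le k$, $\deg r\le N-k$ and $\|p\|=\|r\|=1$ form a compact set. The function $\|pr\|$ is continuous and positive on it. ∎
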